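# SHARP MORSE INDEX CONDITIONS FOR GENERALIZED CONVEXITY AND CONNECTEDNESS OF EFFICIENT SETS IN SMOOTH COERCIVE VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth coercive problem with $m$ objectives on a connected finite-dimensional manifold without boundary, ordered by a pointed closed convex cone with nonempty interior. No convexity of the objective is assumed. Instead, every critical point of every weighted sum is required to be a local minimizer or to have Morse index at least $k$. First, for $k\ge\max\{2,m\}$, we prove that the objective is naturally quasiconnected cone-convex, and that it is arcwise connected cone-convex if the weighted sums have isolated minimizers. Next, for $k\ge\max\{2,m-1\}$, we prove that the upper image is convex, the exact efficient and weakly efficient sets are connected, and the approximate ones are arcwise connected. The weakly efficient sets then have the Čech cohomology of the manifold up to degree $k-2$. Both bounds on $k$ are sharp for every $m$ and every such cone. As a consequence, a coercive real-analytic mapping on $\mathbb R^n$ is cone-invex if and only if it is arcwise connected cone-convex along smooth arcs.

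**Keywords.** Arcwise connected convexity; Connectedness; Efficient sets; Invexity; Morse index.

**2020 Mathematics Subject Classification.** 90C29, 90C26, 58E05.

## 1. INTRODUCTION

A vector optimization problem usually has a continuum of solutions, and a basic question is whether one can pass between them without leaving the solution set. Positive answers are known under convexity or quasiconvexity; see Naccache [1], Warburton [2], Benoist [3] and, for a recent result without boundedness, Hieu [4]. To treat nonconvex data, Avriel and Zang [5] worked with arcs in place of segments. Anh et al. [6] used arcs and connected sets, and proved that approximate efficient and weakly efficient sets are connected under the resulting notions of cone-convexity. These hypotheses are global: for every pair of points, one must find a single arc or connected set that serves all the objectives. In the examples of [6] this is done by inspection. It is therefore natural to ask whether such hypotheses, and connectedness itself, can be read off from derivatives.

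We briefly review related work. The standard differential substitute for convexity is invexity [7]. For the Pareto order, it means that every critical point of every weighted sum is a global minimizer [8]. The usual passage from invexity to an inequality along paths requires an additional condition on the kernel [9]. For a single objective, Thoma, Shen and He [10] obtained connected sublevel sets from invexity and a growth condition, and Boumal, Criscitiello and Rebjock [11] obtained geodesic convexity from the Polyak–Łojasiewicz inequality. These assumptions exclude saddle points, and hence all nonconstant problems on compact manifolds. Chandrasekaran et al. [12] derived a convex reformulation from a continuous selection of optimizers of the Lagrangian or, for two functions, from a connectedness condition on these optimizers. Morse theory for several functions goes back to Smale [13] and Wan [14], and index methods for quadratic mappings are developed in [15]. The closest model for our work is the convexity theorem of Atiyah [16] and Guillemin and Sternberg [17]. It exploits the absence of critical points of index one, but concerns commuting Hamiltonians.

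Our aim is to answer the above question for smooth coercive mappings $f$ with $m$ components on a connected manifold without boundary. Let $\iota(f)$ be the least Morse index of a critical point of a weighted sum that is not a local minimizer of that sum. In Section 3 we show that $\iota(f)\ge\max\{2,m\}$ implies the natural quasiconnected convexity assumed in [6], and arcwise connected convexity if minimizers are isolated. In Section 4 we show that the weaker bound $\iota(f)\ge\max\{2,m-1\}$ already gives connectedness of the exact efficient sets and arcwise connectedness of the approximate ones. It also determines the cohomology of the weakly efficient sets in low degrees. Critical points may be degenerate, and no continuous selection of minimizers is needed. Examples show that neither bound can be lowered.

The main device is to open the ordering cone into a half-space while its vertex stays at a regular value of $f$. The boundary of a cone is flat along its rays, so this deformation costs only $m-2$ negative directions of the Hessian.

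## 2. PRELIMINARIES

Throughout, $\mathscr X$ is a connected finite-dimensional smooth manifold without boundary, and smooth means $C^\infty$. The normed space $\mathbb Y$ has finite dimension $m\ge1$, and $\mathscr C\subset\mathbb Y$ is a pointed closed convex cone with a fixed point $e\in\operatorname{int}\mathscr C$. We write $y\le y'$ if $y'-y\in\mathscr C$, and $y<y'$ if $y'-y\in\operatorname{int}\mathscr C$. The dual cone $\mathscr C^*$ has the compact convex base $\Lambda=\{\lambda\in\mathscr C^*:\lambda(e)=1\}$. An arc is a continuous mapping defined on $[0,1]$. The empty set counts as connected.

The *weighted sums* of $f:\mathscr X\to\mathbb Y$ are the functions $f_\lambda=\lambda\circ f$ with $\lambda\in\mathscr C^*\setminus\{0\}$. The *upper image* and the *sections* of $f$ are
$$\mathscr U=f(\mathscr X)+\mathscr C,\qquad S(y)=\{x\in\mathscr X:f(x)\le y\}.$$

**Definition 2.1.** [5, 6] The mapping $f$ is called

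(a) *arcwise connected $\mathscr C$-convex* if any $x_0,x_1\in\mathscr X$ are joined by an arc $\gamma$ in $\mathscr X$ with
$$f(\gamma(t))\le(1-t)f(x_0)+tf(x_1),\quad\forall t\in[0,1];\tag{2.1}$$

(b) *naturally quasiconnected $\mathscr C$-convex* if any $x_0,x_1\in\mathscr X$ lie in a connected set, each point $x$ of which satisfies $f(x)\le(1-s)f(x_0)+sf(x_1)$ for some $s\in[0,1]$.

Clearly (a) implies (b), and (b) implies that all sections are connected.

**Definition 2.2.** The mapping $f$ is called *coercive* if $\min_{\lambda\in\Lambda}f_\lambda$ has compact sublevel sets.

For continuous $f$ and $\mathscr C=\mathbb R^m_+$, this says that each objective has compact sublevel sets. It is automatic when $\mathscr X$ is compact. If $f$ is continuous and coercive, then its sections are compact, $\mathscr U$ is closed, and $\operatorname{int}\mathscr U=f(\mathscr X)+\operatorname{int}\mathscr C$. Moreover, the minimizers of all weighted sums lie in one compact set.

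We use freely that a decreasing intersection of compact connected sets is connected, and that connected open subsets of $\mathscr X$ are arcwise connected.

**Lemma 2.1.** [18, Theorem 3.1] *An upper semicontinuous set-valued mapping with nonempty connected values maps connected sets onto connected sets.*

The *index* of a critical point is the number of negative eigenvalues of the Hessian there. The Hessian may be singular.

**Lemma 2.2.** *Let $h$ be smooth near $x$, and let $x$ be a regular point or a critical point of index at least $2$. Put $O=\{h<h(x)\}$. Then $x$ has a neighborhood $N$ such that $N\cap O$ is connected, and some arc starting at $x$ lies in $O$ at all positive times.*

*Proof.* At a regular point, take $h$ as a coordinate. Otherwise, choose coordinates $(a,b)\in\mathbb R^2\times\mathbb R^{n-2}$ centered at $x$, where $n=\dim\mathscr X$, together with a closed disc $D$ and an open ball $B$, such that $h(\cdot,b)$ is strictly concave on $D$ for all $b\in B$. Then $h(a,0)<h(x)$ for $a\in D\setminus\{0\}$, which provides the arc.

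After shrinking $B$, the connected set $\partial D\times B$ lies in $O$. For each $b\in B$, the set $\{a\in D:h(a,b)\ge h(x)\}$ is convex. Every point of $D$ outside it is therefore joined to $\partial D$ by a segment outside it. Thus $N=D\times B$ is as required. □

**Lemma 2.3.** *For $t\ge t_0$, let $O_t\subset K_t$ be increasing families of open and compact subsets of $\mathscr X$, respectively. Assume that*

(i) *$K_t=\bigcap_{s>t}K_s$ for $t\ge t_0$, and $O_t=\bigcup_{t_0\le s<t}O_s$ for $t>t_0$;*

(ii) *$\operatorname{cl}O_t$ is open in $K_t$, and each of its points has a neighborhood $N$ with $N\cap O_t$ connected;*

(iii) *$\bigcup_tO_t$ is connected.*

*Then $O_{t_0}$ is connected.*

*Proof.* By (ii), the closures of the components of $O_t$ are pairwise disjoint, and each is open and closed in $K_t$. Hence two points of $O_t$ in one component of $K_t$ lie in one component of $O_t$.

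Let $p,q\in O_{t_0}$. By (iii), they are joined by an arc in some $O_t$. Let $\tau$ be the infimum of such $t$. The points lie in one component of $K_s$ for every $s>\tau$, hence in one component of $K_\tau$. They are therefore joined by an arc in $O_\tau$. If $\tau>t_0$, this arc lies in some $O_s$ with $s<\tau$, by compactness. This is impossible, so $\tau=t_0$. □

## 3. THE SADDLE INDEX AND GENERALIZED CONVEXITY

From now on, $f:\mathscr X\to\mathbb Y$ is smooth and coercive.

**Definition 3.1.** The *saddle index* $\iota(f)$ is the least index of $f_\lambda$ at $x$, over all $\lambda\in\Lambda$ and all critical points $x$ of $f_\lambda$ that are not local minimizers of $f_\lambda$. If there is no such pair, we put $\iota(f)=+\infty$.

**Example 3.1.** Let a compact Lie group act in a Hamiltonian way on a compact connected symplectic manifold $\mathscr X$, and let $f_1,\dots,f_m$ be components of the moment map. They need not commute. Each weighted sum is a Morse–Bott function with even indices [16], so $\iota(f)\ge2$. This covers the objectives $f_i(P)=\operatorname{tr}(A_iP)$, with $A_i$ Hermitian, on the set of Hermitian matrices with a prescribed spectrum.

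**Example 3.2.** Let $\mathscr X=\{W\in\mathbb R^{n\times p}:W^TW=I\}$ with $n>p$, and let $f$ be linear. At a critical point of a weighted sum $\operatorname{tr}(A^TW)$, we have $A=WT$ with $T$ symmetric. If $T$ is negative semidefinite, then $W$ is a global minimizer. If $Tu=\tau u$ with $\tau>0$ and $u\ne0$, then the Hessian is negative definite on $\{wu^T:W^Tw=0\}$. Hence $\iota(f)\ge n-p$.

We start with the linear scalarizations. For Morse–Bott functions, the next statement is classical; compare [16].

**Lemma 3.1.** *If $\iota(f)\ge2$, then the sets $\{f_\lambda<t\}$ and $\{f_\lambda\le t\}$ are connected for every weighted sum and every $t$. Moreover, every local minimizer of $f_\lambda$ is global.*

*Proof.* Put $O_t=\{f_\lambda<t\}$ and $K_t=\{f_\lambda\le t\}$. Then $L_t=K_t\setminus\operatorname{cl}O_t$ is the set of local minimizers with value $t$. A limit of local minimizers is a critical point of index $0$, hence a local minimizer. So $L_t$ is closed as well as open in $K_t$.

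Lemma 2.2 applies at each boundary point of $O_t$. By Lemma 2.3, every $O_t$ is connected. Therefore $K_t=\bigcap_{s>t}\operatorname{cl}O_s$ is connected too. If $L_t\ne\emptyset$, it follows that $L_t=K_t$, that is, $t=\min f_\lambda$. □

The following lemma is the key step of the paper.

**Lemma 3.2.** *If $\iota(f)\ge\max\{2,m\}$, then $S(y)$ and $\{x:f(x)<y\}$ are connected for every $y\in\mathbb Y$.*

*Proof.* For $m=1$ this is Lemma 3.1, so let $m\ge2$. Fix $\ell\in\Lambda\cap\operatorname{int}\mathscr C^*$ and put $H=\ker\ell$. The set $B=\{\beta\in H:e+\beta\in\mathscr C\}$ is a compact convex neighborhood of $0$ in $H$. We proceed in three steps. In the first two, $y\in\operatorname{int}\mathscr U$ is a regular value of $f$, possibly with empty preimage.

**Step 1.** *Opening the cone.* Write
$$y-f(x)=a(x)e+b(x),\qquad a(x)\in\mathbb R,\quad b(x)\in H.$$
Let $p$ be the Minkowski functional of a convex body $B'\supset B$ in $H$ with smooth boundary. For $t\ge1$, set
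$$O_t=\{x:p(b(x))<ta(x)\},\qquad K_t=\{x:p(b(x))\le ta(x)\}.$$
Since $a\ge0$ on $K_t$, these families increase and $K_t$ is compact. They satisfy condition (i) of Lemma 2.3. Also, $\bigcup_tO_t=\{f_\ell<\ell(y)\}$ is connected by Lemma 3.1.

**Step 2.** *Each $x\in K_t\setminus O_t$ lies in $\operatorname{cl}O_t$ and has a neighborhood $N$ with $N\cap O_t$ connected.*

If $b(x)=0$, then $a(x)=0$ and $f(x)=y$. Thus $f$ is a submersion at $x$. In suitable coordinates, $O_t$ coincides near $x$ with a nonempty open convex cone with vertex $x$, and the claim follows.

Suppose that $b(x)\ne0$. Then $h=p\circ b-ta$ is smooth near $x$, and $h(x)=0$. By Lemma 2.2, it suffices to show that $h$ has index at least $2$ at $x$ if $x$ is critical. Put $q=Dp(b(x))$ and define
$$\mu(\alpha e+\beta)=t\alpha-q(\beta),\qquad\alpha\in\mathbb R,\ \beta\in H.$$
For $\alpha e+\beta\in\mathscr C$ we have $q(\beta)\le p(\beta)\le\alpha\le t\alpha$. Hence $\mu\in\mathscr C^*\setminus\{0\}$. At the point $x$, the chain rule gives $df_\mu=dh=0$ and
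$$\operatorname{Hess}h(\xi,\xi)=\operatorname{Hess}f_\mu(\xi,\xi)+D^2p(b(x))\big(db(\xi),db(\xi)\big).\tag{3.1}$$

Euler's identity yields $\mu(y-f(x))=ta(x)-p(b(x))=0$. Since $y\in\operatorname{int}\mathscr U$, we obtain $f_\mu(x)=\mu(y)>\min f_\mu$. By Lemma 3.1, $x$ is not a local minimizer of $f_\mu$. So $f_\mu$ has index at least $m$ at $x$.

By homogeneity, $b(x)$ lies in the kernel of $D^2p(b(x))$. As $\dim H=m-1$, the last term in (3.1) has rank at most $m-2$. Therefore $h$ has index at least $2$.

**Step 3.** *Passage to the limit.* By Step 2 and Lemma 2.3, the set $K_1=\operatorname{cl}O_1$ is connected. Let $B'$ run through a decreasing sequence of smooth convex bodies with intersection $B$. The corresponding sets $K_1$ decrease to $S(y)$, so $S(y)$ is connected.

Now let $y\in\mathscr U$ be arbitrary. By Sard's theorem, there are regular values $y_j\to y$ with $y<y_{j+1}<y_j$. Hence $S(y)=\bigcap_jS(y_j)$ is connected. For $y\notin\mathscr U$, the section is empty. Finally, $\{f<y\}$ is the nested union of the sets $S(y-\eta e)$ with $\eta>0$. □

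We next obtain convexity in dimension $m$ from connectedness in dimension $m-1$. This idea is due to Atiyah [16].

**Lemma 3.3.** *If $\iota(f)\ge\max\{2,m-1\}$, then $\mathscr U$ is convex.*

*Proof.* Let $x_0,x_1\in\mathscr X$, $d=f(x_1)-f(x_0)$, and $y_s=f(x_0)+sd$. It suffices to show that $y_t\in\mathscr U$ for $0<t<1$. This is clear if $d\in\mathscr C\cup(-\mathscr C)$.

Otherwise $m\ge2$ and $\mathbb Rd\cap\mathscr C=\{0\}$. The projection $\pi:\mathbb Y\to\mathbb Y/\mathbb Rd$ then maps $\mathscr C$ onto a pointed closed convex cone with nonempty interior. Every weighted sum of $\pi\circ f$ is a weighted sum of $f$. So $\pi\circ f$ is coercive and $\iota(\pi\circ f)\ge\iota(f)$. By Lemma 3.2, its section
$$K=\{x:f(x)\le y_s\text{ for some }s\in\mathbb R\}$$
is connected.

Let $K^-$ and $K^+$ be the subsets obtained by requiring $s\le t$ and $s\ge t$, respectively. They cover $K$, with $x_0\in K^-$ and $x_1\in K^+$. They are closed because $\mathbb Rd\cap\mathscr C=\{0\}$. Hence they share a point $x$. Then $f(x)\le y_s$ and $f(x)\le y_{s'}$ with $s\le t\le s'$, and consequently $f(x)\le y_t$. □

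The next lemma is a form of the known index bound in second-order optimality conditions; see [19, Chapter 20] and [20]. We include a proof.

**Lemma 3.4.** *Let $\iota(f)\ge\max\{2,m\}$, and suppose that $x$ minimizes no weighted sum. Then there are $c\in\operatorname{int}\mathscr C$ and a smooth curve $\sigma$ with $\sigma(0)=x$ and $f(\sigma(s))=f(x)-s^2c+O(s^3)$.*

*Proof.* In a chart centered at $x$, put $J=Df(0)$, $Q(\xi)=\frac12D^2f(0)(\xi,\xi)$, and $\Lambda_0=\{\lambda\in\Lambda:\lambda J=0\}$. It suffices to find $\xi\in\ker J$ with $\lambda Q(\xi)<0$ for all $\lambda\in\Lambda_0$. Indeed, the separation theorem then gives $w$ with $Jw+Q(\xi)\in-\operatorname{int}\mathscr C$, and we take $\sigma(s)=s\xi+s^2w$.

Suppose that there is no such $\xi$. In particular, $\Lambda_0\neq\emptyset$. Put $r=m-\operatorname{rank}J$. Then $\dim\Lambda_0\le r-1$. By Lemma 3.1 and the hypothesis, each form $\lambda Q$ with $\lambda\in\Lambda_0$ has index at least $r$ on $\ker J$. By compactness, the same holds for all the forms $q_\lambda=\lambda Q+\eta|\cdot|^2$, with one small $\eta>0$.

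By our supposition, $\max_{\lambda\in\Lambda_0}q_\lambda>0$ on the unit sphere of $\ker J$. Finitely many weights $\lambda_j\in\Lambda_0$ already have this property. Therefore $\log\sum_j\exp q_{\lambda_j}$ attains its minimum on $\ker J$. Its Hessian at a minimizer equals
$$D^2q_{\bar\lambda}+\sum_j\theta_j\,(Dq_{\lambda_j}-Dq_{\bar\lambda})^2,\qquad\bar\lambda=\sum_j\theta_j\lambda_j\in\Lambda_0,$$
where the $\theta_j$ are positive and sum to one. The second term has rank at most $\dim\Lambda_0\le r-1$. So this Hessian has a negative eigenvalue, a contradiction. □

**Theorem 3.1.** *Assume that*

(i) *$f$ is smooth and coercive;*

(ii) *$\iota(f)\ge\max\{2,m\}$.*

*Then $f$ is naturally quasiconnected $\mathscr C$-convex. If, in addition, the minimizers of each weighted sum are isolated, then $f$ is arcwise connected $\mathscr C$-convex.*

*Proof.* Let $x_0\ne x_1$ and $y_t=(1-t)f(x_0)+tf(x_1)$.

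**Step 1.** *Natural quasiconnected convexity.* By Lemmas 3.2 and 3.3, the mapping $t\mapsto S(y_t)$ has nonempty connected values on $[0,1]$. Its graph is compact, so it is upper semicontinuous. By Lemma 2.1, $\bigcup_tS(y_t)$ is connected. This set satisfies Definition 2.1(b).

From now on, minimizers are isolated. By Lemma 3.1, each weighted sum has exactly one.

**Step 2.** *The interior part of the arc.* For $0<t<1$, we have $y_t\in\operatorname{int}\mathscr U$. Otherwise, some $\lambda\in\Lambda$ would support $\mathscr U$ at $y_t$, and both $x_0$ and $x_1$ would minimize $f_\lambda$. Hence $W_t=\{f<y_t\}$ is nonempty, open and connected.

Let $0<s<t<1$, $p\in W_s$ and $q\in W_t$. We claim that some continuous $\gamma:[s,t]\to\mathscr X$ joins $p$ to $q$ with $\gamma(r)\in W_r$ for all $r$. A compact subset of $W_r$ lies in $W_{r'}$ for all $r'$ near $r$. Thus there are a partition $s=r_0<\dots<r_N=t$ and points $p_1,\dots,p_N$ with $p_i\in W_r$ for $r\in[r_{i-1},r_i]$. Put $p_0=p$ and $p_{N+1}=q$. Join $p_i$ to $p_{i+1}$ by an arc in $W_{r_i}$, and traverse it during a sufficiently short subinterval containing $r_i$. Keeping $\gamma$ constant between these subintervals proves the claim.

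**Step 3.** *The ends of the arc.* We construct a continuous $\gamma$ on some $[0,\delta]$, with $0<\delta<1/2$, such that $\gamma(0)=x_0$ and $\gamma(t)\in W_t$ for $t>0$.

If $x_0$ minimizes no weighted sum, take $\gamma(t)=\sigma(t^{1/3})$ with $\sigma$ from Lemma 3.4. Then $y_t-f(\gamma(t))=t^{2/3}c+O(t)$, which lies in $\operatorname{int}\mathscr C$ for small $t>0$.

If $x_0$ minimizes a weighted sum, uniqueness gives $S(y_0)=\{x_0\}$. Applying Step 2 on successive intervals, we obtain a continuous $\gamma$ on $(0,\delta]$ with $\gamma(t)\in W_t$. It stays in a compact set, and its cluster points as $t\to0$ lie in $S(y_0)$. Hence $\gamma(t)\to x_0$.

The same construction works at $x_1$, and Step 2 joins the two pieces. □

**Example 3.3.** The bound in (ii) is sharp for every cone. Let $m\ge2$, equip $\mathbb Y$ with an inner product, and let $f$ be the inclusion of the unit sphere. Each weighted sum has a unique minimizer, and $\iota(f)=m-1$. Take a unit vector $\ell\in\operatorname{int}\mathscr C^*$ and $\kappa>0$ with $\langle\ell,c\rangle\ge\kappa|c|$ on $\mathscr C$. The section $S(\ell)$ consists of $\ell$ and the points $\ell-c$ with $c\in\mathscr C\setminus\{0\}$ and $|c|^2=2\langle\ell,c\rangle$. Such $c$ exist, and they satisfy $|c|\ge2\kappa$. Hence $S(\ell)$ is disconnected, and $f$ is not naturally quasiconnected $\mathscr C$-convex. For $m=1$, take $f(x)=(x^2-1)^2e$ on $\mathbb R$.

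**Remark 3.1.** Theorem 3.1 also handles constraints $g\le0$, where $g:\mathscr X\to\mathbb R^q$. Suppose that $(f,g)$ satisfies its hypotheses for the cone $\mathscr C\times\mathbb R^q_+$, with $m+q$ in place of $m$. Then the connected sets and arcs constructed between feasible points are feasible. This verifies the corresponding convexity assumptions of [6] on the feasible set.

A mapping $f:\mathbb R^n\to\mathbb Y$ is *$\mathscr C$-invex* [7] if, for all $x_0,x_1$, there is $\xi$ with $Df(x_0)\xi\le f(x_1)-f(x_0)$.

**Corollary 3.1.** *Let $f:\mathbb R^n\to\mathbb Y$ be real-analytic and coercive. Then the following are equivalent:*

(a) *$f$ is $\mathscr C$-invex;*

(b) *every critical point of every weighted sum is a local minimizer of that sum;*

(c) *any two points are joined by a smooth arc satisfying (2.1).*

*Proof.* Differentiating (2.1) at $t=0$ shows that (c) implies (a), and (a) clearly implies (b).

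Assume (b), so that $\iota(f)=+\infty$. By Lemma 3.1, the critical set of $f_\lambda$ is the compact analytic set $Z=\operatorname{argmin}f_\lambda$. By Łojasiewicz's theorem, the negative gradient flow retracts a neighborhood of $Z$ onto $Z$; see [21, Proposition 3]. Every trajectory enters this neighborhood, so $Z$ is a retract of $\mathbb R^n$ and is contractible. On the other hand, a compact real-analytic set of dimension $d$ has nonzero $d$-th homology modulo $2$ [22]. Hence $Z$ is a point.

Let $x_0\ne x_1$. If $\lambda\in\Lambda$ and $\lambda Df(x_0)=0$, we now have $f_\lambda(x_1)>f_\lambda(x_0)$. By separation, there is $\xi$ with $Df(x_0)\xi<f(x_1)-f(x_0)$. In Step 3 above we may therefore take $\gamma(t)=x_0+t\xi$, and similarly at $x_1$. The resulting arc is affine near its ends and satisfies (2.1) strictly on $(0,1)$. Any sufficiently close smooth arc that agrees with it near the ends proves (c). □

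## 4. CONNECTEDNESS OF EXACT AND APPROXIMATE EFFICIENT SETS

We now consider the problem
$$\text{(VOP)}\qquad\min f(x)\quad\text{subject to}\quad x\in\mathscr X.$$
We use the solution concepts of [6] and also allow $\varepsilon=0$, which gives the exact solutions.

**Definition 4.1.** For $\varepsilon\ge0$, the *$\varepsilon$-efficient* and *$\varepsilon$-weakly efficient* sets of (VOP) are
$$\operatorname{Eff}(f,\mathscr X,\varepsilon)=\{x:f(x)-\varepsilon e\notin f(\mathscr X)+(\mathscr C\setminus\{0\})\},$$
$$\operatorname{WEff}(f,\mathscr X,\varepsilon)=\{x:f(x)-\varepsilon e\notin f(\mathscr X)+\operatorname{int}\mathscr C\}.$$
Their images under $f$ are the minimal sets $\operatorname{Min}(f,\mathscr X,\varepsilon)$ and $\operatorname{WMin}(f,\mathscr X,\varepsilon)$.

We set
$$v(\lambda)=\min_{\mathscr X}f_\lambda,\qquad u(x)=\min_{\lambda\in\Lambda}\big(f_\lambda(x)-v(\lambda)\big).$$
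By coercivity, $v$ is continuous on $\Lambda$, and $u$ is continuous and nonnegative with compact sublevel sets.

**Lemma 4.1.** *If $\mathscr U$ is convex, then, for all $\varepsilon\ge0$,*
$$\{u<\varepsilon\}\subset\operatorname{Eff}(f,\mathscr X,\varepsilon)\subset\operatorname{WEff}(f,\mathscr X,\varepsilon)=\{u\le\varepsilon\}.$$

*Proof.* By separation, $\min_{\lambda\in\Lambda}(\lambda(y)-v(\lambda))$ is nonnegative exactly on $\mathscr U$ and positive exactly on $\operatorname{int}\mathscr U$. Apply this to $y=f(x)-\varepsilon e$. □

Our first result is an analogue of the Lefschetz hyperplane theorem; compare [23, §7]. We write $\check H^j$ for Čech cohomology with integer coefficients.

**Theorem 4.1.** *Let $\varepsilon\ge0$, and let $k$ be an integer. Assume that*

(i) *$f$ is smooth and coercive;*

(ii) *$\iota(f)\ge k\ge\max\{2,m-1\}$.*

*Then $\mathscr U$ is convex, and the restriction*
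$$\check H^j(\mathscr X)\to\check H^j(\operatorname{WEff}(f,\mathscr X,\varepsilon))$$
*is bijective for $j\le k-2$ and injective for $j=k-1$. In particular, $\operatorname{WEff}(f,\mathscr X,\varepsilon)$ is connected.*

*Proof.* By Lemmas 3.3 and 4.1, $\mathscr U$ is convex and the weakly efficient set is $E=\{u\le\varepsilon\}$. Fix $\delta>0$.

**Step 1.** *Smoothing $u$.* Choose $\lambda_1,\dots,\lambda_N\in\Lambda$ such that the functions $h_i=f_{\lambda_i}-v(\lambda_i)$ satisfy $\min_ih_i\le u+\delta$ on $E$. Choose $R>0$ with $\log N\le R\delta$, and put
$$g=-\frac1R\log\sum_i\exp(-Rh_i).$$
Then $g\ge u-\delta$ on $\mathscr X$, and $g\le\varepsilon+\delta$ on $E$. Let $c\in(\varepsilon+\delta,\varepsilon+2\delta)$ be a regular value of $g$. The set $D=\{g\le c\}$ is a compact manifold with boundary, and
$$E\subset\operatorname{int}D,\qquad D\subset\{u\le\varepsilon+3\delta\}.\tag{4.1}$$

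**Step 2.** *Critical points outside $D$ have index at least $k$.* Let $x\notin D$ be a critical point of $g$. Let $\theta_i$ be proportional to $\exp(-Rh_i(x))$ with $\sum_i\theta_i=1$, and put $\lambda=\sum_i\theta_i\lambda_i$. At $x$ we have $df_\lambda=dg=0$ and
$$\operatorname{Hess}g=\operatorname{Hess}f_\lambda-R\sum_i\theta_i(dh_i)^2.$$
Since $u(x)>0$, Lemma 3.1 shows that $x$ is not a local minimizer of $f_\lambda$. So $f_\lambda$, and hence $g$, has index at least $k$ at $x$.

**Step 3.** *Attaching cells.* Being regular or of index at least $k$ is an open condition on the $2$-jet. Perturb $g$ slightly in the strong $C^2$ topology, leaving it unchanged near $D$. We may thus assume that its critical points outside $D$ are nondegenerate and of index at least $k$, while its sublevel sets remain compact.

By Morse theory [23, §3], $\mathscr X$ is obtained from $D$, up to homotopy, by attaching cells of dimension at least $k$. Hence $H^j(\mathscr X,D)=0$ for $j<k$, which proves the assertion with $D$ in place of $E$. By (4.1), a decreasing sequence of such sets $D$ has intersection $E$. The continuity of Čech cohomology completes the proof. Connectedness is the case $j=0$. □

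The exact efficient set need not be closed, and under the present hypothesis the sections may be disconnected (Example 3.3 with $m\ge3$). We handle it with an argument adapted from Kuiper's theory of top-sets; see [24].

**Theorem 4.2.** *Assume that*

(i) *$f$ is smooth and coercive;*

(ii) *$\iota(f)\ge\max\{2,m-1\}$.*

*Then $\operatorname{Eff}(f,\mathscr X,0)$ is nonempty and connected. For every $\varepsilon>0$, the sets $\operatorname{Eff}(f,\mathscr X,\varepsilon)$ and $\operatorname{WEff}(f,\mathscr X,\varepsilon)$ are arcwise connected.*

*Proof.* **Step 1.** *The case $\varepsilon>0$.* By Theorem 4.1, the open set
$$\{u<\varepsilon\}=\bigcup_{0\le\eta<\varepsilon}\{u\le\eta\}$$
is connected, hence arcwise connected. If $u(x)=\varepsilon$, choose $\lambda\in\Lambda$ with $f_\lambda(x)=v(\lambda)+\varepsilon$. By Lemmas 3.1 and 2.2, some arc starting at $x$ lies in $\{f_\lambda<f_\lambda(x)\}\subset\{u<\varepsilon\}$ at all positive times. Lemma 4.1 now gives both assertions.

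**Step 2.** *Faces of minimal points.* Write $E=\operatorname{Eff}(f,\mathscr X,0)$ and
$$P=\bigcup_{\lambda\in\Lambda\cap\operatorname{int}\mathscr C^*}\operatorname{argmin}f_\lambda\subset E.$$
The mapping $\lambda\mapsto\operatorname{argmin}f_\lambda$ has compact graph over $\Lambda$. By Lemmas 2.1 and 3.1, $P$ is nonempty and connected.

Let $x\in E$, and let $F$ be the face of the closed convex set $\mathscr U$ that contains $f(x)$ in its relative interior. Every $w\in F$ is minimal in $\mathscr U$. Indeed, $f(x)=\theta w+(1-\theta)w'$ for some $w'\in F$ and $\theta\in(0,1)$. If $w-c\in\mathscr U$ with $c\in\mathscr C$, then $f(x)-\theta c\in\mathscr U$, which forces $c=0$.

Thus $F\subset f(\{u=0\})$, so $F$ is compact. Consequently, $Z=f^{-1}(F)$ is a compact subset of $E$ containing $x$.

**Step 3.** *The set $Z$ is connected and meets $\operatorname{cl}P$.* For $\delta>0$, let $T=\{w\in\mathscr U:\operatorname{dist}(w,F)=\delta\}$. Since $F$ is a face, it is disjoint from the nonempty compact set $\operatorname{conv}T$. Choose a linear functional $\lambda$ and a number $t$ with $\lambda<t$ on $F$ and $\lambda>t$ on $T$.

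The convex set $\mathscr U\cap\{\lambda\le t\}$ contains $F$ and misses $T$, so it lies within distance $\delta$ of $F$. In particular, it is bounded. Since $\mathscr U+\mathscr C=\mathscr U$, this gives $\lambda\in\operatorname{int}\mathscr C^*$. By Lemma 3.1, the set $\{f_\lambda\le t\}$ is connected. It contains $Z$, meets $P$, and lies in $\{\operatorname{dist}(f(\cdot),F)\le\delta\}$.

These last sets are compact and decrease to $Z$ as $\delta\to0$. So every neighborhood of $Z$ contains a connected set that contains $Z$ and meets $P$. This proves the claim.

It follows that $P\cup Z$ is a connected subset of $E$ containing $x$. As $x$ was arbitrary, $E$ is connected. □

Taking images under $f$, we obtain the corresponding result for minimal sets.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, the sets $\operatorname{Min}(f,\mathscr X,\varepsilon)$ and $\operatorname{WMin}(f,\mathscr X,\varepsilon)$ are connected for $\varepsilon=0$ and arcwise connected for $\varepsilon>0$.*

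**Example 4.1.** The bound $\max\{2,m-1\}$ is sharp for every cone. For $m\le2$, the mapping $f(x)=(x^2-1)^2e$ on $\mathbb R$ has $\iota(f)=1$, and its efficient and weakly efficient sets are disconnected for $0\le\varepsilon<1$.

For $m\ge3$, take $\ell$, $H$ and $B$ as in Lemma 3.2, with a Euclidean norm on $H$. Put $M=\max_{\beta\in B}|\beta|$ and fix $0<\rho<1/M$. Choose $\eta\in(0,1)$ so small that $\frac\rho4e+\beta\in\operatorname{int}\mathscr C$ whenever $\beta\in H$ and $|\beta|\le\eta$. Define
$$\mathscr X=\{(\beta,z)\in H\times\mathbb R:|\beta|^2+z^2=1\},\qquad f(\beta,z)=\beta+\phi(z^2)e,\qquad\phi(s)=\frac{\rho s}{s+\eta}.$$

⋆ *We have $\iota(f)\ge m-2$.* Let $\lambda\in\Lambda$. On each open hemisphere, $f_\lambda=\lambda(\beta)+\phi(1-|\beta|^2)$ has a negative definite Hessian, so its critical points there have index $m-1$. A critical point on the equator is either a global minimizer or a nondegenerate maximizer of $\lambda$ on the equator. In the second case its index is at least $m-2$.

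⋆ *The equator and the poles are efficient.* The points of the equator minimize $f_\ell$. If $f(\beta,z)\le\phi(1)e$, then the concavity of $\phi$ gives
$$|\beta|\le M\big(\phi(1)-\phi(1-|\beta|^2)\big)\le M\rho|\beta|^2,$$
and hence $\beta=0$.

⋆ *No point with $z^2=\eta$ is $\varepsilon$-weakly efficient for $0\le\varepsilon\le\rho/4$.* For such a point,
$$f(\beta,z)-f(\beta/|\beta|,0)=\tfrac\rho2e+\beta',\qquad|\beta'|=1-\sqrt{1-\eta}\le\eta.$$

Thus, for $0\le\varepsilon\le\rho/4$, the function $f_\ell$ takes the values $0$ and $\phi(1)$ on both solution sets, but omits the intermediate value $\rho/2$. All four sets in Definition 4.1 are therefore disconnected. The upper image is not convex either, since $0\in\operatorname{conv}\mathscr U\setminus\mathscr U$.

**Example 4.2.** Arcwise connectedness can fail for $\varepsilon=0$, even if $\iota(f)=+\infty$. Let $Z\subset\mathbb R^2$ be the closed topologist's sine curve, and let $\psi$ map $\mathbb R^2\setminus Z$ conformally onto the exterior of the unit disc, fixing infinity. The function $G=\log|\psi|$, extended by $0$ on $Z$, is continuous and has no critical points outside $Z$.

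Take smooth unbounded functions $\theta_j$ that vanish on $[0,1/j]$ and have positive derivative on $(1/j,\infty)$. For sufficiently small $c_j>0$, the function $h=\sum_jc_j\,\theta_j\circ G$ is smooth and coercive. Its critical set and its set of minimizers both equal $Z$. For $f=he$, we get $\operatorname{Eff}(f,\mathbb R^2,0)=Z$, which is not arcwise connected.

The same example shows that isolatedness cannot simply be dropped from Theorem 3.1, nor analyticity from Corollary 3.1.

**Remark 4.1.** Theorems 4.1 and 4.2 apply to any three objectives in Example 3.1. They apply to $m\le n-p+1$ objectives in Example 3.2 when $n-p\ge2$. Convexity results for these matrix problems were known; see [25] and the references in [12, Section 1.2]. Here convexity of the upper image follows from a condition involving no algebraic structure, and the topology of the solution sets comes with it.

A continuous selection of minimizers, as used in [12, Theorem 1.1], need not exist in our setting. For example, it does not exist for $\mathscr C=\mathbb R^3_+$ and the three objectives $|z_i|^2/|z|^2$ on $\mathbb{CP}^2$.

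**Remark 4.2.** The results of [6] allow nonsmooth data and infinite-dimensional spaces, which we do not treat. For smooth coercive problems, Theorem 3.1 provides a pointwise sufficient test for their convexity hypotheses. Theorems 4.1 and 4.2 also cover $\varepsilon=0$, and Example 3.3 with $m\ge3$ shows that they apply to mappings outside the classes considered in [6].
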